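# NEAR TERMINATION AND SHARP LOWER BOUNDS FOR THE CONJUGATE GRADIENT METHOD ON QUADRATICS

Claude

*Autonomous unpublished manuscript*

We study the conjugate gradient method, in exact arithmetic and with an arbitrary downhill first direction, on a strictly convex quadratic function of $n$ variables with condition number $\kappa$. Suppose that the method does not terminate. From the second iteration on, the factor by which any $n$ consecutive steps multiply the energy norm of the error is at most $27\kappa^{n-2}$ times the factor for any three consecutive steps, however far apart the two groups of steps are. Examples show that none of the numbers $n$, $3$ and $n-2$ can be improved. We also find the best dimension-independent constants in Yuan's lower bound for the gradients and in the resulting bound for the rate of convergence.

KEY WORDS: Conjugate gradient, near termination, linear convergence, best constants.

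## 1 INTRODUCTION

Consider the problem

$$\min_{x\in R^n}\ \tfrac12x^TAx, \tag{1}$$

where $A$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Write $\kappa=\lambda_1/\lambda_n$, $g_k=Ax_k$ and $e_k=\|x_k\|_A=(x_k^TAx_k)^{1/2}$. Norms without a subscript are Euclidean. Given $x_1$ and any $d_1$ with $d_1^Tg_1<0$, the conjugate gradient method produces the *run*

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{2}$$

$$\alpha_k=-\frac{g_k^Td_k}{d_k^TAd_k},\qquad \beta_k=\frac{g_{k+1}^TAd_k}{d_k^TAd_k}. \tag{3}$$

The *standard* run, with $d_1=-g_1$, reaches the solution within $n$ steps. Other choices of $d_1$ describe what happens when the method enters, without a restart, a region where a nonlinear objective function is quadratic.

Crowder and Wolfe [1] found a run that converges only linearly. Powell [4] proved that every run either terminates within $n+1$ steps or converges only linearly. Yuan [8] gave an explicit bound in the second case. Call the largest $L$ for which $d_1,\dots,d_{L+1}$ are mutually conjugate the *depth* of a non-terminating run. It satisfies $1\le L\le n-2$. Yuan's inequality is

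$$\|g_{k+L+2}\|\ge\frac{|\eta_1|}{\kappa^{2L+2.5}}\|g_k\|,\qquad \eta_1=\frac{\beta_1g_{L+3}^Td_1}{\|g_2\|^2}\ne0, \tag{4}$$

and he suggested that it might be improved. We consider such inequalities only for $k\ge2$, because moving $x_1$ along the first search line does not affect the later iterates.

Powell's theorem rules out late termination. It is natural to ask whether late *near* termination is also impossible, that is, whether modest progress in the first $n+1$ steps limits the progress of every later step. Inequality (4) does not answer this, since it does not relate $\eta_1$ to the early progress. We prove that every non-terminating run satisfies

$$\frac{e_{j+3}}{e_j}\ \ge\ \frac{1}{27\kappa^{n-2}}\,\frac{e_{k+n}}{e_k}\qquad\text{for all } j,k\ge2. \tag{5}$$

In particular the single number $e_{n+2}/e_2$, which vanishes exactly when the run terminates, limits the speed of the whole run. No such inequality holds in general with $4$ in place of $3$, or with $n-1$ in place of $n$, and the power of $\kappa$ is the right one. For runs of depth $L$ the number $3$ becomes $L+2$, and we find the exact constant in the limit of near termination.

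We also settle how far (4) can be improved. For $k\ge2$,

$$\|g_{k+L+2}\|\ge\frac{2\sqrt\kappa}{\kappa+1}\,\frac{|\eta_1|}{\kappa^{L+1}}\,\|g_k\|, \tag{6}$$

and for the asymptotic rate the factor $2\sqrt\kappa/(\kappa+1)$ can be dropped. For every $L\ge1$ and $\kappa>1$, both constants are the best ones that do not depend on $n$. The closest earlier results known to us are those of [4] and [8].

Our tools have sources elsewhere. The recurrence (10) below is a form of the discrete Neumann system of Ragnisco [5], whose integrability is proved in [6]. The resolvent formula in Lemma 2.2 is of a kind familiar for finite-gap Jacobi operators [7]. Viewing a perturbed run as an exact run for a larger matrix, with spectrum in intervals around the eigenvalues of $A$, is an idea of Greenbaum [2]. We claim no novelty for these tools, but we prove what we need of them.

Section 2 continues a run backward and obtains an upper bound for $e_{k+n}/e_k$ in terms of a conserved polynomial. Section 3 expresses the same polynomial through a few forward steps and proves (5) and (6). Section 4 contains the examples.

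## 2 BACKWARD ANALYSIS

In this section and the next, the run is assumed not to terminate. By [8, Lemmas 2.1, 2.3 and 3.9],

$$g_k^Td_k=-\|g_k\|^2,\qquad g_{k+1}^Tg_k=0,\qquad \beta_k=\|g_{k+1}\|^2/\|g_k\|^2 \tag{7}$$

whenever $k\ge2$ and $g_k\neq0$. For $k\ge2$ put

$$\delta_k=e_k^2-e_{k+1}^2=\alpha_k\|g_k\|^2,\qquad y_k=-\frac{d_k}{\|g_k\|^2}=\frac{x_k-x_{k+1}}{\delta_k}. \tag{8}$$

Then

$$g_k^Ty_k=1,\qquad g_{k+1}^Ty_k=0,\qquad y_k^TAy_k=\frac1{\delta_k},\qquad y_{k+1}=y_k+\frac{g_{k+1}}{\|g_{k+1}\|^2}. \tag{9}$$

Let $v_k=(-1)^kg_k/\|g_k\|$ and $b_k=\|g_k\|\,\|g_{k+1}\|/\delta_k$. Multiplying the last equation of (9) by $A$, we find for $k\ge3$ that

$$Av_k=b_{k-1}v_{k-1}+a_kv_k+b_kv_{k+1},\qquad a_k=v_k^TAv_k. \tag{10}$$

Yuan [8] traces a run backward from its terminating step. We trace it backward past its start. For $k=2,1,0,\dots$ in turn, the vector $Av_k-a_kv_k-b_kv_{k+1}$ is orthogonal to $v_k$. Write it as $b_{k-1}v_{k-1}$, where $b_{k-1}\ge0$ and $v_{k-1}$ is a unit vector orthogonal to $v_k$, chosen freely if $b_{k-1}=0$. Now (10) holds for all integers $k$. Define

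$$B_k=A-2b_k(v_kv_{k+1}^T+v_{k+1}v_k^T)\qquad(k\in\mathbb Z), \tag{11}$$

$$\tau_k=\frac{e_k+e_{k+1}}{e_k-e_{k+1}}\quad(k\ge2),\qquad \tau=\inf_{k\ge2}\tau_k. \tag{12}$$

The number $\tau\ge1$ is close to $1$ if some step nearly terminates.

**Lemma 2.1.** *The matrices $B_k$, $k\in\mathbb Z$, are orthogonally similar. For $k\ge2$, the eigenvalues of $A^{-1}B_k$ other than $1$ are $\tau_k$ and $1/\tau_k$, and*

$$B_k=P_k^TAP_k,\qquad\text{where } P_k=I-2y_kg_k^T=P_k^{-1}. \tag{13}$$

*Proof.* Let $H=I-2v_kv_k^T$ and $r=b_{k-1}v_{k-1}+b_kv_{k+1}$. By (10), $HAH=A-2(v_kr^T+rv_k^T)$. Since $H$ fixes $v_{k-1}$ and reverses $v_k$, we get $HB_{k-1}H=B_k$.

For $k\ge2$ we have $B_k=A+2\delta_k^{-1}(g_kg_{k+1}^T+g_{k+1}g_k^T)$. Expanding $P_k^TAP_k$ by (8) and (9) gives the same matrix, and $P_k^2=I$ because $g_k^Ty_k=1$. Finally $g_k^TA^{-1}g_{k+1}=e_{k+1}^2$, so the two exceptional eigenvalues are $1+2(e_{k+1}^2\pm e_ke_{k+1})/\delta_k=\tau_k^{\pm1}$. ∎

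Let $\mu_1\ge\dots\ge\mu_n$ be the common eigenvalues of the $B_k$, and put

$$p(z)=\det(zI-A),\qquad q(z)=\det(zI-B_k),\qquad h(z)=\frac{q(z)-p(z)}{4p(0)}. \tag{14}$$

By Lemma 2.1, $h$ does not depend on $k$, and $h(0)=0$.

Let $E$ be the union of the $n$ closed intervals with end points $\lambda_i$ and $\mu_i$, some of which may be single points. The matrix $B_k-A$ has at most one eigenvalue of each sign, so $\lambda_{i+1}\le\mu_i$ and $\mu_{i+1}\le\lambda_i$. Hence the intervals can meet only at end points. Lemma 2.1 also gives

$$E\subset[\lambda_n/\tau,\ \tau\lambda_1]. \tag{15}$$

Using principal square roots, define

$$s(z)=\prod_{i=1}^n\Big(\frac{z-\mu_i}{z-\lambda_i}\Big)^{1/2}.$$

This function is holomorphic and non-zero off $E$, and $s(0)=s(\infty)=1$. It is real on $\mathbb R\setminus E$, and its boundary values inside the intervals are purely imaginary. We also need

$$F_k(z)=v_k^T(zI-A)^{-1}v_k,\qquad W_k(z)=1+2b_kv_k^T(zI-A)^{-1}v_{k+1}.$$

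Let $J$ be the doubly infinite symmetric tridiagonal matrix with $J_{kk}=a_k$ and $J_{k,k+1}=b_k$. It is a bounded operator on $\ell^2(\mathbb Z)$, because $2b_k=\|B_k-A\|\le\lambda_1+\mu_1$.

**Lemma 2.2.** *The spectrum of $J$ lies in $E$, and the entries of $(zI-J)^{-1}$ are*

$$G_{km}=G_{mk}=\frac{F_kF_{k+1}\cdots F_m}{s}\prod_{i=k}^{m-1}\frac{2b_i}{W_i+s},\qquad k\le m. \tag{16}$$

*Proof.* The determinant formula for the rank two change (11), and equation (10) multiplied by $v_k^T(zI-A)^{-1}$, give

$$W_k^2-4b_k^2F_kF_{k+1}=s^2,\qquad 2(z-a_k)F_k=W_{k-1}+W_k. \tag{17}$$

For large $|z|$, the numbers (16) satisfy $|G_{km}|\le(c/|z|)^{|m-k|+1}$ with a fixed $c$, so they form a bounded operator $G$. By (17), the $m$-th diagonal entry of $(zI-J)G$ is

$$\frac1s\Big[(z-a_m)F_m-\frac{W_{m-1}-s}2-\frac{W_m-s}2\Big]=1.$$

Every other entry of row $m$ is a multiple of

$$(z-a_m)F_m-\frac{W_{m-1}\pm s}2-\frac{W_m\mp s}2=0.$$

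Thus $G=(zI-J)^{-1}$ for large $|z|$.

Let $\sigma_k$ be the spectral measure of $J$ for the $k$-th coordinate vector. Then $\int(z-t)^{-1}d\sigma_k(t)=F_k(z)/s(z)$. The right side is holomorphic off $E$ and real on $\mathbb R\setminus E$. Hence every $\sigma_k$ is supported in $E$, and $E$ contains the spectrum of $J$. Formula (16) extends to the complement of $E$ by analytic continuation. ∎

**Lemma 2.3.** *For all $k\ge2$,*

$$\frac{e_{k+n}}{e_k}\le\max_E|h|. \tag{18}$$

*More generally, let $\psi$ be a real polynomial of degree $n-r$ that divides $p$ and $q$, with $\psi(0)=1$. Then, for every integer $N\ge0$,*

$$\frac{e_{k+n+Nr}}{e_k}\le\max_E\big(|h|\,|h/\psi|^N\big). \tag{19}$$

*Proof.* It suffices to prove (19). Put $m=k+n+Nr$. By (16) and (17),

$$G_{km}^2=G_{kk}G_{mm}\prod_{i=k}^{m-1}\frac{W_i-s}{W_i+s}. \tag{20}$$

Since $W_i(0)=1+2e_{i+1}^2/\delta_i$, the $i$-th factor equals $e_{i+1}^2/e_i^2$ at $z=0$. Therefore

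$$|G_{km}(0)|=\frac{e_m}{e_k}\Big(\int\frac{d\sigma_k}{t}\int\frac{d\sigma_m}{t}\Big)^{1/2}. \tag{21}$$

Define

$$\chi_0=\frac{p\,(1+s)^2}{4p(0)},\qquad \chi=\chi_0\,(\chi_0/\psi)^N.$$

The function $\chi G_{km}$ is holomorphic off $E$ and equals $G_{km}(0)$ at the origin. It is $O(1/z)$ at infinity, since $\chi=O(z^{m-k})$. So $G_{km}(0)$ is, up to sign, the integral of $\chi G_{km}/(2\pi iz)$ around $E$. We shrink the contour onto $E$.

Inside the intervals, $s$ is imaginary while $F_i$ and $W_i$ are real. Hence the factors in the product (20) have modulus one there. Also $G_{kk}$ is imaginary, so $|G_{kk}|=\pi\sigma_k'$, where $\sigma_k'$ is the density of the absolutely continuous part of $\sigma_k$. Moreover $|1+s|^2=1-q/p$. On both sides of the intervals we thus have

$$|G_{km}|=\pi(\sigma_k'\sigma_m')^{1/2},\qquad |\chi_0|=|h|.$$

In particular the boundary values of $\chi G_{km}$ are integrable.

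Let $t$ be an end point of an interval of positive length. Being rational in $z$ and $s$, the function $\chi G_{km}$ behaves near $t$, in each half plane, like a multiple of $(z-t)^{\nu/2}$ with $\nu$ an integer. Integrability forces $\nu\ge-1$, so small arcs about $t$ contribute nothing in the limit. At an isolated point of $E$, the function $\chi$ is holomorphic and vanishes, while the resolvent entry $G_{km}$ has at most a simple pole. Such points contribute nothing either. Consequently

$$|G_{km}(0)|\le\int_E|h|\,|h/\psi|^N(\sigma_k'\sigma_m')^{1/2}\,\frac{dt}{t}.$$

The Cauchy–Schwarz inequality and (21) now give (19). ∎

## 3 FORWARD ANALYSIS

We use two further facts from [8, Lemma 3.2, Corollary 3.5 and Lemma 3.8]. First, in a run of depth $L$, we have $g_k^Td_i=0$ for $1\le k-i\le L+1$. For $i\ge2$ this implies

$$g_k^Tg_i=0\quad(1\le k-i\le L),\qquad g_k^Tx_i=e_k^2\quad(0\le k-i\le L+1). \tag{22}$$

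Secondly, the numbers $\eta_k=\beta_kg_{k+L+2}^Td_k/\|g_{k+1}\|^2$ are non-zero and satisfy

$$\frac{\eta_k}{\alpha_{k+1}\cdots\alpha_{k+L+1}}=\frac{\eta_1}{\alpha_2\cdots\alpha_{L+2}}. \tag{23}$$

By (7), $\eta_k=-g_{k+L+2}^Ty_k$ for $k\ge2$. For $k\ge3$ define

$$w_k=x_k-e_k^2y_{k-1}=\frac{e_{k-1}^2x_k-e_k^2x_{k-1}}{\delta_{k-1}}.$$

If $j\ge2$ and $m=j+L+2$, then

$$y_j^TAw_m=-\frac{e_{m-1}^2}{\delta_{m-1}}\,\eta_j,\qquad w_m^TAw_m=\frac{e_{m-1}^2e_m^2}{\delta_{m-1}}. \tag{24}$$

The next lemma recovers the whole polynomial $h$ from a short stretch of the run.

**Lemma 3.1.** *Let $1\le l\le L$, $j\ge2$ and $m=j+l+2$. Let the $n-l-1$ columns of $Z$ be an orthonormal basis of the orthogonal complement of $g_{j+1},\dots,g_{m-1}$, and let $C=Z^TAZ$. Then*

$$h(z)=\pm\,z\,(Z^Ty_j)^T\operatorname{adj}(I-zC^{-1})\,Z^Tw_m. \tag{25}$$

*The degree of $h$ is exactly $n-L-1$, and its leading coefficient has modulus*

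$$\frac{|\eta_1|}{\alpha_2\cdots\alpha_{L+2}\det A}. \tag{26}$$

*Proof.* By (22), $V=[v_{j+1},\dots,v_{m-1}]$ has orthonormal columns. By (10), the first and last columns of $Z^TAV$ are

$$\xi=b_jZ^Tv_j,\qquad \zeta=b_{m-1}Z^Tv_m,$$

and the other columns vanish. Taking a Schur complement in the basis $[V,Z]$, we obtain $p(z)=\det(zI-C)\det(zI-T(z))$. By (10) and (22), $T(z)$ is a symmetric tridiagonal matrix with off-diagonal entries $b_{j+1},\dots,b_{m-2}$, except that

$$\omega(z)=b_jv_j^Tv_{m-1}+\xi^T(zI-C)^{-1}\zeta$$

is added in positions $(1,l+1)$ and $(l+1,1)$.

Replacing $A$ by $B_{j+1}$ reverses the sign of $b_{j+1}$ in $T(z)$ and changes nothing else. The part of $\det(zI-T(z))$ that is odd in $b_{j+1}$ is $-2\omega b_{j+1}\cdots b_{m-2}$. This includes the case $l=1$, where it comes from the term $-(b_{j+1}+\omega)^2$. Hence

$$q(z)-p(z)=4\,b_{j+1}\cdots b_{m-2}\;\omega(z)\det(zI-C). \tag{27}$$

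As $q(0)=p(0)$, we have $\omega(0)=0$, and so

$$\omega(z)=\xi^T\big[(zI-C)^{-1}+C^{-1}\big]\zeta=-z\,(C^{-1}\xi)^T(I-zC^{-1})^{-1}C^{-1}\zeta. \tag{28}$$

By (22), both $y_j$ and $w_m$ are orthogonal to $g_{j+1},\dots,g_{m-1}$. Therefore $CZ^Ty_j=Z^TAy_j=Z^Tg_j/\delta_j$, and similarly $CZ^Tw_m=e_{m-1}^2Z^Tg_m/\delta_{m-1}$. In other words,

$$C^{-1}\xi=\pm\|g_{j+1}\|Z^Ty_j,\qquad C^{-1}\zeta=\pm\frac{\|g_{m-1}\|}{e_{m-1}^2}Z^Tw_m. \tag{29}$$

Next, Jacobi's identity for complementary minors gives $\det C/\det A=\det(V^TA^{-1}V)$. For $j<i,k<m$ we have $g_i^TA^{-1}g_k=e_{\max(i,k)}^2$. Subtracting consecutive rows yields

$$\frac{\det C}{\det A}=\frac{\delta_{j+1}\cdots\delta_{m-2}\,e_{m-1}^2}{\|g_{j+1}\|^2\cdots\|g_{m-1}\|^2}
=\frac{e_{m-1}^2}{b_{j+1}\cdots b_{m-2}\|g_{j+1}\|\,\|g_{m-1}\|}. \tag{30}$$

Equations (27)–(30) prove (25).

Now take $l=L$. The right side of (25) has degree at most $n-L-1$, and the coefficient of $z^{n-L-1}$ is $\pm y_j^TAw_m/\det C$. By (24), (30) and (23), its modulus is (26). ∎

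**Lemma 3.2.** *For $j\ge2$ and $m\ge3$,*

$$\|y_j\|\,\|w_m\|\le\frac{\tau}{\lambda_n}\,\frac{e_m}{e_j}.$$

*Proof.* The number $D=\operatorname{tr}B_k^{-1}-\operatorname{tr}A^{-1}$ does not depend on $k$. For $k\ge2$, the only positive eigenvalue of $A^{1/2}B_k^{-1}A^{1/2}-I$ is $\tau_k-1$. Hence $D\le(\tau_k-1)/\lambda_n$ for all such $k$, and so $D\le(\tau-1)/\lambda_n$.

By (13), $B_k^{-1}=P_kA^{-1}P_k^T$. Taking traces gives

$$D=4\big(e_k^2\|y\|^2-x_k^Ty\big)$$

for $y=y_k$. If $k\ge3$, the same holds for $y=y_{k-1}$. Indeed, by (9), this change lowers both terms in the bracket by $e_k^2/\|g_k\|^2$. For either choice of $y$,

$$\|x_k-e_k^2y\|^2+e_k^4\|y\|^2=\|x_k\|^2+\tfrac12De_k^2\le\frac{\tau}{\lambda_n}e_k^2.$$

Thus $e_j^2\|y_j\|^2\le\tau/\lambda_n$ and $\|w_m\|^2\le\tau e_m^2/\lambda_n$. ∎

We can now compare any two parts of a run.

**Theorem 3.3.** *Suppose that a run does not terminate and has depth $L$. For $1\le l\le L$ and all $j,k\ge2$,*

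$$\frac{e_{k+n}}{e_k}\le\tau^2\kappa\,(\tau\kappa-1)^{n-l-2}\,\frac{e_{j+l+2}}{e_j}. \tag{31}$$

*Moreover, whatever the depth,*

$$\frac{e_{k+n}}{e_k}\le27\,\kappa^{n-2}\,\frac{e_{j+3}}{e_j}. \tag{32}$$

*Proof.* Let $z\in E$. By (15), $z\le\tau\lambda_1$, and the eigenvalues of $zC^{-1}$ lie in $[1/(\tau\kappa),\tau\kappa]$. So the eigenvalues of $I-zC^{-1}$ have modulus at most $\tau\kappa-1$, and the adjugate in (25) has norm at most $(\tau\kappa-1)^{n-l-2}$. By Lemmas 3.1 and 3.2, $|h(z)|$ is at most the right side of (31). Inequality (18) now gives (31).

The errors decrease, so (32) is trivial unless $e_{j+3}/e_j<1/(27\kappa^{n-2})$. In that case one of these three steps has a ratio $t=e_{i+1}/e_i\le\frac13\kappa^{-(n-2)/3}$, and

$$\tau\le\frac{1+t}{1-t}\le1+3t\le2.$$

Take $l=1$ in (31). If $n\le4$, the constant is at most $8\kappa^{n-2}$. If $n\ge5$, then $\tau\le1+1/\kappa$, so $\tau\kappa-1\le\kappa$ and the constant is at most $4\kappa^{n-2}$. ∎

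When $e_{j+l+2}/e_j$ tends to zero, $\tau$ tends to $1$, and the constant in (31) tends to $\kappa(\kappa-1)^{n-l-2}$. Taking $k=2$ and $j=2,5,8,\dots$ in (32), we obtain the following.

**Corollary 3.4.** *Every non-terminating run satisfies*

$$\liminf_{k\to\infty}e_k^{1/k}\ge\Big(\frac{e_{n+2}}{27\kappa^{n-2}e_2}\Big)^{1/3}.$$

We turn to inequality (4). The next lemma sharpens [8, Lemmas 3.6 and 3.7].

**Lemma 3.5.** *For $k\ge2$,*

$$\frac1{\lambda_1}\le\alpha_k\le\frac1{\lambda_n},\qquad \frac{\|g_k\|}{\|d_k\|}\ge\frac{2\sqrt\kappa}{\kappa+1}.$$

*Proof.* The vector $-g_k$ is the component of $d_k$ orthogonal to $d_{k-1}$, and $d_k$ is the component of $-g_k$ conjugate to $d_{k-1}$. Hence

$$\lambda_n\|g_k\|^2\le\lambda_n\|d_k\|^2\le d_k^TAd_k\le g_k^TAg_k\le\lambda_1\|g_k\|^2,$$

which bounds $\alpha_k$. By Wielandt's inequality [3, Section 7.4], the cosine of the angle between two conjugate vectors is at most $(\kappa-1)/(\kappa+1)$ in modulus. The ratio $\|g_k\|/\|d_k\|$ is the sine of the angle between $d_k$ and $d_{k-1}$. ∎

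**Theorem 3.6.** *Suppose that a run does not terminate and has depth $L$. Then (6) holds for all $k\ge2$, and*

$$\liminf_{k\to\infty}e_k^{(L+2)/k}\ge\frac{|\eta_1|}{\kappa^{L+1}}. \tag{33}$$

*Proof.* By (23) and Lemma 3.5, $|\eta_k|\ge|\eta_1|\kappa^{-(L+1)}$. As in [8], we use $|\eta_k|\le\|g_{k+L+2}\|\,\|d_k\|/\|g_k\|^2$. Together with Lemma 3.5, this gives (6).

For (33), apply the Cauchy–Schwarz inequality in the $A$ inner product to (24). It gives

$$\eta_j^2\le\frac{e_{j+L+2}^2}{e_{j+L+1}^2}\,\frac{\delta_{j+L+1}}{\delta_j}.$$

The product over $j=2,\dots,k$ telescopes:

$$\prod_{j=2}^k\eta_j^2\le\frac{e_{k+L+2}^2\,\delta_{k+1}\cdots\delta_{k+L+1}}{e_{L+3}^2\,\delta_2\cdots\delta_{L+2}}\le\frac{e_k^{2(L+2)}}{e_{L+3}^2\,\delta_2\cdots\delta_{L+2}}.$$

Taking $2k$-th roots proves (33). ∎

## 4 EXAMPLES

All our examples are small perturbations of a standard run, with a prescribed polynomial $h$. Throughout this section $A$ has simple eigenvalues. We write $x^{(i)}$ for the component of $x$ along the $i$-th eigenvector, and call $x$ *cyclic* if none of its components vanishes. The standard run from a cyclic point takes exactly $n$ steps. We use the first order expansion

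$$\det\big(\lambda_iI-A-2(ug^T+gu^T)\big)=-4p'(\lambda_i)\,u^{(i)}g^{(i)}+O(\|u\|^2), \tag{34}$$

valid as $u\to0$, uniformly for bounded $g$.

**Lemma 4.1.** *Let $1\le L\le n-2$, let $\bar x$ be cyclic, and let $\varphi$ be a real polynomial of degree exactly $n-L-1$ with $\varphi(0)=0$. For all small $\epsilon>0$ there is a non-terminating run of depth $L$ such that*

$$h=\epsilon\varphi,\qquad x_2=\bar x,\qquad d_2+g_2=O(\epsilon).$$

*Proof.* Put $g=A\bar x$ and $B=A+2(ug^T+gu^T)$. By (34) and the inverse function theorem, there is $u=O(\epsilon)$ for which $\det(\lambda_iI-B)=4\epsilon p(0)\varphi(\lambda_i)$ for every $i$. Two monic polynomials of degree $n$ that agree at $n$ points are equal, so

$$\det(zI-B)=p(z)+4\epsilon p(0)\varphi(z). \tag{35}$$

In particular $u\ne0$. Since $\deg\varphi\le n-2$, the traces of $A$ and $B$ agree, so $u^Tg=0$. Since $\varphi(0)=0$, their determinants agree. With $\theta=u^T\bar x$, this says

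$$\theta+\theta^2=(u^TA^{-1}u)\,\|\bar x\|_A^2.$$

The right side exceeds $\theta^2$ by the Cauchy–Schwarz inequality, because $u$ is not parallel to $g$. Thus $\theta>0$. Define

$$\delta=\|\bar x\|_A^2/\theta,\qquad x_1=\delta A^{-1}u,\qquad d_1=\|g_1\|^2(\bar x-x_1)/\delta.$$

Then $g_1^T\bar x=\|\bar x\|_A^2$ and $e_1^2=\|\bar x\|_A^2+\delta$. It follows that $g_1^Td_1=-\|g_1\|^2$ and $g^Td_1=0$, so the first line search gives $x_2=\bar x$. As $g_1^Tg_2=0$, all the relations (7) hold for $k=1$ too, with $\delta_1=\delta$. Hence $B_1=B$, and

$$d_2+g_2=\beta_1d_1=\|g\|^2(\bar x/\delta-A^{-1}u)=O(\epsilon).$$

Suppose that the run terminated at step $N$. Then (10) would hold for $2\le k\le N$ with $b_N=0$. The reflections in the proof of Lemma 2.1 would make $B$ similar to $A$, contrary to (35). So the run does not terminate, $h=\epsilon\varphi$, and the depth is $L$ by Lemma 3.1. ∎

The next lemma shows that these runs carry out the power method for $\varphi(A)$, with one multiplication every $n$ steps.

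**Lemma 4.2.** *As $\epsilon\to0$, steps $2,\dots,n+1$ of these runs tend to the $n$ steps of the standard run from $\bar x$. Moreover $x_{n+2}/\epsilon\to\varphi(A)\bar x$ and $\tau\to1$. If $\varphi(A)$ is nonsingular, then for each fixed $N$,*

$$x_{2+Nn}/\epsilon^N\to\varphi(A)^N\bar x. \tag{36}$$

*Proof.* We use only that $h=\epsilon\varphi$, $x_2\to\bar x$ and $d_2+g_2\to0$. The first statement follows by continuity. Thus $x_{n+1}\to\hat x\ne0$ and $x_{n+2}\to0$, whence $\tau\to1$ and $\delta_{n+1}\to\hat\delta=\|\hat x\|_A^2$.

The last non-zero gradient $\hat g=A\hat x$ of the standard run is orthogonal to $A\bar x,\dots,A^{n-1}\bar x$, and $\hat g^T\bar x=\hat\delta$. Hence $\hat g^TQ(A)\bar x=Q(0)\hat\delta$ for every polynomial $Q$ of degree less than $n$. The choice $Q(z)=p(z)/(z-\lambda_i)$ gives

$$p'(\lambda_i)\,\hat g^{(i)}\bar x^{(i)}=-p(0)\hat\delta/\lambda_i.$$

Apply (34) to $B_{n+1}$, with $u=g_{n+2}/\delta_{n+1}$ and $g=g_{n+1}$. We obtain

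$$\epsilon\varphi(\lambda_i)=\frac{q(\lambda_i)}{4p(0)}=\frac{x_{n+2}^{(i)}}{\bar x^{(i)}}+o(\|x_{n+2}\|),\qquad i=1,\dots,n.$$

Therefore $x_{n+2}=\epsilon\varphi(A)\bar x+o(\epsilon)$. By (7), $d_{n+2}+g_{n+2}=\beta_{n+1}d_{n+1}=O(\epsilon^2)$.

If $\varphi(A)$ is nonsingular, then $\varphi(A)\bar x$ is cyclic. Scaling a run does not change $h$. So the argument can be repeated from $(x_{n+2}/\epsilon,\ d_{n+2}/\epsilon)$, and (36) follows by induction. ∎

**Theorem 4.3.** *Fix $n\ge3$, $1\le L\le n-2$, $\kappa>1$ and $\tau_0>1$. Consider the non-terminating runs with this dimension, depth and condition number, and with $\tau\le\tau_0$. If*

$$\frac{e_{k+n}}{e_k}\le K\,\frac{e_{j+L+2}}{e_j} \tag{37}$$

*for all these runs and all $j,k\ge2$, then $K\ge\kappa(\kappa-1)^{n-L-2}$. If $e_{k+n}$ is replaced by $e_{k+n-1}$, or $e_{j+L+2}$ by $e_{j+L+3}$, then no finite $K$ exists.*

*Proof.* Put $r=n-L-2$. Choose $A$ with $\lambda_1=\kappa$, $\lambda_n=1$ and $\lambda_2\le1+\gamma<\kappa$. Let

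$$\mathcal E_i(x)=\min\{\|Q(A)x\|_A:\ \deg Q\le i,\ Q(0)=1\}$$

be the error after $i$ steps of the standard run from $x$. It is continuous wherever $x$ has at least $i$ non-zero components, since $Ax,\dots,A^ix$ are then independent.

Take the runs of Lemma 4.1 with $\varphi(A)$ nonsingular. In (37) put $j=r+2$ and $k=2+Nn$, so that $j+L+2=n+2$. Divide by $\epsilon$, let $\epsilon\to0$, and then let $N\to\infty$. Lemma 4.2 gives

$$\|\varphi(A)\|\;\mathcal E_r(\bar x)\le K\,\|\varphi(A)\bar x\|_A. \tag{38}$$

By continuity, (38) holds for every $\varphi$ of degree at most $r+1$ with $\varphi(0)=0$, and every $\bar x$ with at least $r$ non-zero components.

Choose $\bar x^{(1)}=0$ and all other components non-zero. The polynomial $Q$ that attains $\mathcal E_r(\bar x)>0$ has degree $r$. Its zeros are Ritz values, and lie in $[1,1+\gamma]$. For $\varphi(z)=zQ(z)$ we have

$$\|\varphi(A)\bar x\|_A\le(1+\gamma)\,\mathcal E_r(\bar x),\qquad \|\varphi(A)\|\ge|\varphi(\kappa)|\ge\kappa\Big(\frac{\kappa}{1+\gamma}-1\Big)^r.$$

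Letting $\gamma\to0$ in (38) gives $K\ge\kappa(\kappa-1)^r$.

In the runs used above, $e_{n+1}/e_2$ has a positive limit, while $e_{n+2}/e_{r+2}\to0$. So $e_{k+n}$ cannot be replaced by $e_{k+n-1}$.

Finally, suppose that (37) holds with $e_{j+L+3}$ on the right. If $r\ge1$, the choice $j=r+1$ gives (38) with $\mathcal E_{r-1}$ in place of $\mathcal E_r$. Let $\bar x$ have exactly $r$ non-zero components, and let $\varphi\neq0$ vanish at the corresponding eigenvalues and at $0$. Then the left side is positive and the right side is zero, a contradiction. If $r=0$, take $k=2$ and $j=n+1$. By (36), $e_{n+2}/e_2$ has exact order $\epsilon$, while $e_{2n+2}/e_{n+1}=O(\epsilon^2)$. This is again a contradiction. ∎

Thus the limiting constant in (31), with $l=L$, is exact for every $n$, $L$ and $\kappa$. The case $L=1$ shows that the numbers $n$, $3$ and $n-2$ in (32) cannot be improved.

**Theorem 4.4.** *Let $L\ge1$, $\kappa>1$ and $c>1$.*

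*(a) In dimension $2L+4$ there is a non-terminating run of depth $L$, with condition number $\kappa$, such that for $k=L+4$,*

$$\|g_{k+L+2}\|\le c\,\frac{2\sqrt\kappa}{\kappa+1}\,\frac{|\eta_1|}{\kappa^{L+1}}\,\|g_k\|.$$

*(b) In dimension $2L+3$ there is a non-terminating run of depth $L$, with condition number $\kappa$, such that*

$$\limsup_{k\to\infty}e_k^{(L+2)/k}\le c\,\frac{|\eta_1|}{\kappa^{L+1}}.$$

*(c) For every $A$ of order $n\ge3$ with simple eigenvalues, there is a family of non-terminating runs with $e_{n+2}/e_2\to0$ and $\limsup_k e_k^{1/k}=O\big((e_{n+2}/e_2)^{1/3}\big)$.*

*Proof.* For (a) and (b) we start from a tridiagonal matrix $A_0$ whose eigenvalues are $1$ and $\kappa$. Replace the zero entries next to its diagonal by a small $\gamma>0$. Then scale and shift the result so that its extreme eigenvalues are again $1$ and $\kappa$. The matrix $A$ so obtained is tridiagonal and unreduced, so its eigenvalues are simple, and $A\to A_0$ as $\gamma\to0$.

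Let $u_i$ be the $i$-th coordinate vector and $A_i$ the leading $i\times i$ block of $A$. We pad vectors with zeros where needed. The point $\bar x=A^{-1}u_1$ is cyclic. In the standard run from $\bar x$, the $i$-th gradient is parallel to $u_i$, the $i$-th direction is parallel to $A_i^{-1}u_i$, and the $i$-th step-length is $u_i^TA_i^{-1}u_i$. This is the limit of step $i+1$ of the runs in Lemma 4.1. Below, we let first $\epsilon\to0$ and then $\gamma\to0$.

(a) Take $A_0=\operatorname{diag}(I_{L+1},\,S,\,\kappa I_{L+1})$, where

$$S=\frac1{\kappa+1}\begin{pmatrix}2\kappa&(\kappa-1)\sqrt\kappa\\(\kappa-1)\sqrt\kappa&\kappa^2+1\end{pmatrix}.$$

The eigenvalues of $S$ are $1$ and $\kappa$. The cosine of the angle between $(0,1)^T$ and $S^{-1}(0,1)^T$ is $2\sqrt\kappa/(\kappa+1)$.

Let $i=L+3$ and $k=i+1$, so that $k+L+2=n+2$. There is a polynomial $Q$ of degree at most $i-1$ with $Q(A)u_1=A_i^{-2}u_i$. Its degree is exactly $i-1$, because the $i$-th coordinate of this vector is positive. Hence $\varphi(z)=zQ(z)$ has degree $n-L-1$, and Lemma 4.1 applies. By Lemma 4.2, as $\epsilon\to0$,

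$$g_{n+2}/\epsilon\to\varphi(A)u_1=A\,A_i^{-2}u_i=A_i^{-1}u_i+O(\gamma).$$

So the angle $\vartheta$ between $g_{k+L+2}$ and $d_k$ satisfies $|\cos\vartheta|\to1$. Also $\|g_k\|/\|d_k\|$, which is the cosine of the angle between $-g_k$ and $d_k$, tends to $2\sqrt\kappa/(\kappa+1)$. The step-lengths $\alpha_2,\dots,\alpha_{L+2}$ tend to $1$, and $\alpha_{k+1},\dots,\alpha_{k+L+1}$ tend to $1/\kappa$. By (23),

$$\frac{\|g_{k+L+2}\|}{|\eta_1|\,\|g_k\|}=\frac{|\eta_k|}{|\eta_1|}\,\frac{\|g_k\|}{\|d_k\|}\,\frac1{|\cos\vartheta|}\ \longrightarrow\ \frac1{\kappa^{L+1}}\,\frac{2\sqrt\kappa}{\kappa+1}.$$

(b) and (c). For any $A$ with simple eigenvalues, any cyclic $\bar x$ and $1\le L\le n-2$, apply Lemma 4.1 with

$$\varphi(z)=z\psi(z),\qquad \psi(z)=\prod_{i=L+3}^n(1-z/\lambda_i).$$

By (35), $\psi$ divides both $p$ and $q$, and $h/\psi=\epsilon z$. So (19), with $r=L+2$, and (15) give

$$\limsup_{k\to\infty}e_k^{(L+2)/k}\le\epsilon\tau\lambda_1. \tag{39}$$

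Since $\varphi(A)\bar x\ne0$, Lemma 4.2 shows that $e_{n+2}/e_2$ has exact order $\epsilon$ and that $\tau\to1$. The case $L=1$ proves (c).

Comparing the leading coefficient of $\epsilon\varphi$ with (26), we find

$$|\eta_1|=\epsilon\,\lambda_1\cdots\lambda_{L+2}\;\alpha_2\cdots\alpha_{L+2}.$$

For (b), take $A_0=\operatorname{diag}(I_{L+1},\,\kappa I_{L+2})$ and $\bar x=A^{-1}u_1$. Then $\lambda_1,\dots,\lambda_{L+2}$ tend to $\kappa$, and $\alpha_2,\dots,\alpha_{L+2}$ tend to $1$. The right side of (39), divided by $|\eta_1|$, therefore tends to $\kappa^{-(L+1)}$. ∎

Theorems 3.6 and 4.4 show that the exponent $2L+2.5$ in (4) can be lowered to $L+1.5$, and to $L+1$ for the asymptotic rate, but no further. Part (c) shows that the cube root in Corollary 3.4 is needed in every dimension $n\ge3$. Two smaller questions remain. We do not claim that the factor $27$ in (32), or the dependence on $\tau$ in (31), is optimal. Also, the constants in (6) and (33) may admit improvement in dimensions smaller than those of the examples.
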